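# A short proof of the iteration bound for a full-Newton step infeasible interior-point algorithm with a hyperbolic kernel function

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the complexity theorem of Guerdouh, Chikouche and Kheirfam for their infeasible interior-point algorithm for linear optimization. We keep their algorithm, its theoretical parameters and the hypothesis that some optimal solution satisfies $\|x^*+s^*\|_\infty\le\xi$. One factorization of the new iterate gives positivity and proximity for both kinds of step, and the kernel function enters only through a bound on its second derivative near $1$. The proof shows that a main iteration never needs more than one centering step. If $M$ is the largest of the initial duality gap and residual norms, the bound $25\sqrt2\,n\log(M/\epsilon)$ follows whenever $\epsilon\le 4M/5$ or the bound itself is at least $17$. Some such proviso is necessary, because the bound tends to zero as $\epsilon\uparrow M$.

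**Keywords** Linear optimization · Infeasible interior-point methods · Kernel function · Full-Newton step · Iteration bound

**MSC Classification** 90C05 · 90C51

## 1 Introduction

We consider the linear optimization (LO) problem and its dual,

$$(P)\quad \min\{c^Tx : Ax=b,\ x\ge0\},\qquad (D)\quad \max\{b^Ty : A^Ty+s=c,\ s\ge0\},$$

where $A\in\mathbb R^{m\times n}$ has rank $m$. Infeasible interior-point methods (IIPMs) solve this pair from a positive starting point that may violate the equality constraints.

Roos [8] designed an IIPM that takes only full steps. Each of its main iterations consists of a feasibility step and several centering steps. Mansouri and Roos [6] and Gu et al. [2] modified the feasibility step and simplified the analysis. Later, Roos [9] gave a variant without centering steps. Kheirfam [4] and, for complementarity problems, Lee and Yun [5] analyzed directions obtained by transforming the centering equation.

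Guerdouh, Chikouche and Kheirfam [3] derived the feasibility step from a kernel function (KF) with a hyperbolic barrier term. Their main result [3, Theorem 3.16] is the bound $25\sqrt2\,n\log(M/\epsilon)$ on the total number of steps. Its proof uses a global inequality for the KF, a second proximity measure, a continuity argument for positivity and the intersection point of two affine spaces. It also imports several estimates, including quadratic convergence of the centering steps and a comparison of the iterate with the central path. The analyses in [2, 4–6, 9] concern other search directions and do not cover this algorithm.

In this paper we prove the theorem directly, up to the unavoidable rounding proviso stated in the abstract. We write the scaled new primal and dual iterates as $u+w$ and $u-w$. Positivity then means $|w|<u$, and one estimate of $u^2-w^2$ serves for both kinds of step. In the feasibility step, $u$ is a gradient step on the barrier function, so the mean value theorem supplies all that we need about the KF. The vector $w$ is bounded by orthogonality. No estimate is imported from the literature.

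Several ingredients are known, and we reprove them. The sum and difference of the scaled directions are used by Darvay [1] and in [4]. Shifting the directions by an optimal solution, and bounding the iterates in the 1-norm, are classical devices [7, 11, 12]. They appear in the full-step setting in [2, 9] and [5, Lemmas 4.4 and 4.6]. The centering estimate in Lemma 3.3 is from [10], and the comparison of an iterate with its center goes back to [8]. Our contribution is the local treatment of the KF and the common treatment of the two steps, which together show that one centering step suffices.

Throughout, $e$ is the all-one vector, $\|\cdot\|$ is the Euclidean norm, $\|(x,s)\|^2=\|x\|^2+\|s\|^2$, and $u_{\min}$ is the smallest entry of $u$. Products, quotients, functions and inequalities of vectors are componentwise.

Section 2 describes the algorithm, Sect. 3 contains the proof, and Sect. 4 closes with some remarks.

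## 2 Preliminaries

Assume that $(P)$ and $(D)$ have an optimal solution $(x^*,y^*,s^*)$ with $\|x^*+s^*\|_\infty\le\xi$, where $\xi>0$. By optimality, $x^{*T}s^*=0$. The algorithm starts at $(\xi e,0,\xi e)$, where the residuals are

$$r_b^0=b-\xi Ae=A(x^*-\xi e),\qquad r_c^0=c-\xi e=A^Ty^*+s^*-\xi e. \tag{1}$$

It seeks an *$\epsilon$-solution*, that is, a triple with $x,s\ge0$ for which $x^Ts$ and both residual norms are at most $\epsilon$.

For $0<\nu\le1$, call $(x,y,s)$ *$\nu$-feasible* if

$$b-Ax=\nu r_b^0,\qquad c-A^Ty-s=\nu r_c^0,\qquad x,s>0.$$

One such triple is

$$(\bar x,\bar y,\bar s)=(1-\nu)(x^*,y^*,s^*)+\nu(\xi e,0,\xi e). \tag{2}$$

With a $\nu$-feasible triple we associate

$$\mu=\nu\xi^2,\qquad v=\sqrt{xs/\mu},\qquad \delta(v)=\tfrac12\|v^{-1}-v\|.$$

The KF of [3] is determined by $\psi(1)=0$ and

$$\psi'(t)=\frac t2-\frac{\sinh 1}{2\sinh t},\qquad t>0.$$

Put $d_x=v\Delta x/x$ and $d_s=v\Delta s/s$. Both kinds of step solve the system

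$$A\Delta x=\eta\nu r_b^0,\qquad A^T\Delta y+\Delta s=\eta\nu r_c^0,\qquad d_x+d_s=p, \tag{3}$$

which has a unique solution because $x,s>0$ and $A$ has full row rank. A *feasibility step* takes $\eta=\theta$ and $p=-\psi'(v)$. A *centering step* takes $\eta=0$ and $p=v^{-1}-v$. In both cases the update is

$$(x^+,y^+,s^+)=(x,y,s)+(\Delta x,\Delta y,\Delta s),\qquad \nu^+=(1-\eta)\nu,\qquad \mu^+=(1-\eta)\mu .$$

By (3), the new triple is $\nu^+$-feasible as soon as $x^+,s^+>0$. We then write $v^+=\sqrt{x^+s^+/\mu^+}$.

**Algorithm 1** (from [3])

```
Input: ε > 0, ξ > 0, θ in (0,1), threshold τ = 1/16.
(x, y, s) := (ξe, 0, ξe);  ν := 1;  μ := ξ².
while max{xᵀs, ‖b − Ax‖, ‖c − Aᵀy − s‖} ≥ ε do
    take a feasibility step (this updates ν and μ);
    while δ(v) > τ do
        take a centering step.
```

We treat the two values

$$\theta_1=\frac1{5\sqrt2\,n},\qquad \theta_2=\frac{0.2168}{\bar\kappa\sqrt n},\qquad\text{where}\quad \bar\kappa=\sup_{0<\nu\le1}\frac{\|(x(\nu),s(\nu))\|}{\xi\sqrt{2n}} .$$

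The value $\theta_2$ is the one derived in [3, Sect. 3.3]. The value $\theta_1$ is the explicit one corresponding to the constant $25\sqrt2\,n=5/\theta_1$.

Here the *center* $(x(\nu),y(\nu),s(\nu))$ is the $\nu$-feasible triple with $v=e$. It is well defined by (2) and a classical fact [10]: a strictly feasible primal-dual pair whose matrix has full row rank has exactly one feasible solution with $xs=\mu e$ for each $\mu>0$. This fact is needed only to define $\theta_2$. The proof for $\theta_1$ does not use centers.

## 3 Analysis of the algorithm

We show that every main iteration preserves $\nu$-feasibility and the inequality $\delta(v)\le\frac1{16}$. For either kind of step from a $\nu$-feasible triple, put

$$u=v+\frac p2,\qquad w=\frac{d_x-d_s}2 .$$

Then $v+d_x=u+w$ and $v+d_s=u-w$, so

$$x^+=\frac xv\,(u+w),\qquad s^+=\frac sv\,(u-w),\qquad (1-\eta)(v^+)^2=u^2-w^2. \tag{4}$$

### 3.1 Technical lemmas

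We shall use the elementary inequalities

$$\|f^2\|\le\|f\|^2\quad\text{for all }f,\qquad \|f-g\|^2\le\|f\|^2+\|g\|^2\quad\text{for }f,g\ge0. \tag{5}$$

**Lemma 3.1** *If $\delta(v)\le\frac1{16}$, then $\|v-e\|\le\frac1{15}$, and the feasibility step satisfies*

$$\|u-v\|\le\tfrac1{15},\qquad \|u-e\|\le\tfrac1{15}. \tag{6}$$

*Proof* We have $\|(e+v^{-1})(v-e)\|=2\delta(v)\le\frac18$. Thus $v\le\frac98e$, so $e+v^{-1}\ge\frac{17}9e$ and $\|v-e\|\le\frac9{136}<\frac1{15}$.

On $[\frac{14}{15},\frac{16}{15}]$ the function $\psi''(t)=\frac12+\frac{\sinh 1\,\coth t}{2\sinh t}$ decreases from $1.24\ldots$ to $1.08\ldots$, so it lies in $[0,2]$. Since $\psi'(1)=0$, the mean value theorem places $u_i=v_i-\frac12\psi'(v_i)$ between $v_i$ and $1$. This gives (6). □

**Lemma 3.2** *For either kind of step, if $\|w\|<u_{\min}$, then $x^+,s^+>0$ and*

$$\delta(v^+)\le\frac{\|u^2-e+\eta e-w^2\|}{2\sqrt{(1-\eta)(u_{\min}^2-\|w\|^2)}} .$$

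*Proof* Positivity is immediate from (4). For the bound, substitute the last identity of (4) into $\delta(v^+)\le\|(v^+)^2-e\|/(2v^+_{\min})$. □

**Lemma 3.3** *If $\delta=\delta(v)\le\frac27$, then a centering step gives $x^+,s^+>0$ and $\delta(v^+)<\frac1{16}$.*

*Proof* Here $\Delta x$ lies in the null space of $A$ and $\Delta s$ in its row space. Hence $d_x^Td_s=0$ and $\|w\|=\|p/2\|=\delta$. Also $u=\frac12(v+v^{-1})\ge e$ and $u^2-e=(p/2)^2$. By Lemma 3.2 and (5), the new iterates are positive and

$$\delta(v^+)\le\frac{\sqrt2\,\delta^2}{2\sqrt{1-\delta^2}}\le\frac4{7\sqrt{90}}<\frac1{16}.\qquad\square$$

### 3.2 Analysis of the feasibility step

**Lemma 3.4** *Suppose that $\delta(v)\le\frac1{16}$, that $\theta\sqrt n\le\frac29$, and that the feasibility step has $\|w\|\le\frac25$. Then $x^+,s^+>0$ and $\delta(v^+)<\frac27$.*

*Proof* By (6), $u_{\min}\ge\frac{14}{15}>\|w\|$ and $\|u^2-e\|\le\frac{31}{15}\cdot\frac1{15}<0.14$. By (5),

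$$\|\theta e-w^2\|\le\sqrt{(2/9)^2+(2/5)^4}<0.28 .$$

Lemma 3.2 now gives positivity and

$$\delta(v^+)\le\frac{0.14+0.28}{2\sqrt{\frac79\left(\frac{196}{225}-\frac4{25}\right)}}<\frac{0.42}{1.48}<\frac27.\qquad\square$$

### 3.3 Upper bound for $\|w\|$

It remains to check the hypotheses on $w$ and $\theta$. Both lemmas below rest on the orthogonality of the null space and the row space of $A$.

**Lemma 3.5** *The feasibility step satisfies*

$$\|w\|\le\|u-v\|+\frac\theta\xi\left\|\left(\frac xv,\frac sv\right)\right\| .$$

*Proof* By (1) and (3), $\Delta x+\theta\nu(\xi e-x^*)$ lies in the null space of $A$, and $\Delta s+\theta\nu(\xi e-s^*)$ lies in its row space. Hence $(d_x+g)^T(d_s+h)=0$, where

$$g=\theta\nu\,\frac vx\,(\xi e-x^*),\qquad h=\theta\nu\,\frac vs\,(\xi e-s^*).$$

The difference and the sum of two orthogonal vectors have the same norm, so $\|2w+g-h\|=\|p+g+h\|$. Therefore

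$$2\|w\|\le\|p\|+\|g+h\|+\|g-h\|\le2\|u-v\|+2\|(g,h)\|,$$

where the last step uses the parallelogram law. Finally, $0\le x^*,s^*\le\xi e$ and $xs=\nu\xi^2v^2$ give $0\le g\le\theta s/(\xi v)$ and $0\le h\le\theta x/(\xi v)$. □

**Lemma 3.6** *Let $\theta\in\{\theta_1,\theta_2\}$. Then $\theta\ge\theta_1$ and $\theta\sqrt n\le\frac29$. Moreover, every $\nu$-feasible triple with $\|v-e\|\le\frac1{15}$ satisfies*

$$\frac\theta\xi\left\|\left(\frac xv,\frac sv\right)\right\|\le\frac13. \tag{7}$$

*Proof* Any two $\nu$-feasible triples satisfy $(x-x')^T(s-s')=0$, that is,

$$x^Ts'+s^Tx'=x^Ts+x'^Ts'. \tag{8}$$

Take (2) as the second triple. It has $\bar x,\bar s\ge\nu\xi e$ and

$$\bar x^T\bar s=\nu(1-\nu)\xi\,e^T(x^*+s^*)+\nu^2\xi^2n\le n\mu .$$

So (8) gives $\nu\xi\,e^T(x+s)\le\mu(\|v\|^2+n)$. Thus every $\nu$-feasible triple satisfies

$$\|(x,s)\|\le e^T(x+s)\le\xi(\|v\|^2+n). \tag{9}$$

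*The case $\theta=\theta_1$.* The bounds on $\theta$ are clear. Since $\theta<\frac1{7n}$ and $\frac{14}{15}e\le v\le\frac{16}{15}e$, inequality (9) bounds the left side of (7) by

$$\frac17\cdot\frac{15}{14}\left(\frac{256}{225}+1\right)=\frac{481}{1470}<\frac13 .$$

*The case $\theta=\theta_2$.* Applying (9) to the centers gives $\bar\kappa\le\sqrt{2n}$, and $x(1)=s(1)=\xi e$ gives $\bar\kappa\ge1$. The bounds on $\theta$ follow.

Now define the vector $t>0$ by $x/v=t\,x(\nu)$, so that $s/v=t^{-1}s(\nu)$. Take the center as the second triple in (8), divide by $\mu$ and subtract $2e^Tv$. The result is

$$\sum_{i=1}^n v_i\,(t_i+t_i^{-1}-2)=\|v-e\|^2\le\frac1{225}.$$

Every term is nonnegative and $v_i\ge\frac{14}{15}$, so $t_i+t_i^{-1}\le2+\frac1{210}=\frac{15}{14}+\frac{14}{15}$. Hence $t_i$ and $t_i^{-1}$ are at most $\frac{15}{14}$, and the left side of (7) is at most

$$\tfrac{15}{14}\,\theta_2\,\bar\kappa\sqrt{2n}=\tfrac{15}{14}\cdot0.2168\sqrt2<\tfrac13.\qquad\square$$

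### 3.4 Iteration bound

As in [3], the count includes both feasibility and centering steps. Put

$$M=\max\{n\xi^2,\|r_b^0\|,\|r_c^0\|\},\qquad L=\log(M/\epsilon).$$

If $\epsilon>M$, the algorithm stops at once, so we may assume $\epsilon\le M$.

**Theorem 3.7** *Suppose that $(P)$ and $(D)$ have an optimal solution with $\|x^*+s^*\|_\infty\le\xi$. Let $\theta\in\{\theta_1,\theta_2\}$ and $0<\epsilon\le M$. Then Algorithm 1 is well defined, takes at most one centering step per main iteration, and returns an $\epsilon$-solution within $10\sqrt2\,nL+2\sqrt n+2$ steps. In particular, if $\epsilon\le\frac45M$, the number of steps is at most*

$$25\sqrt2\,n\log\frac{\max\{n\xi^2,\|r_b^0\|,\|r_c^0\|\}}{\epsilon}. \tag{10}$$

*Proof* The starting point is $1$-feasible and has $\delta(v)=0$. Suppose that a main iteration starts from a $\nu$-feasible triple with $\delta(v)\le\frac1{16}$. Lemmas 3.1, 3.5 and 3.6 give $\|w\|\le\frac1{15}+\frac13=\frac25$. By Lemma 3.4, the feasibility step preserves positivity and leads to $\delta<\frac27$. By Lemma 3.3, at most one centering step then restores $\delta\le\frac1{16}$.

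After $k$ main iterations we have $\nu=(1-\theta)^k\le\exp(-k\theta)$. Both residual norms are at most $\nu M$, and

$$x^Ts=\nu\xi^2\|v\|^2\le\nu\xi^2\left(\sqrt n+\tfrac1{15}\right)^2\le\nu M\exp\frac2{15\sqrt n}. \tag{11}$$

A further main iteration therefore requires $k\theta\le L+\frac2{15\sqrt n}$. Since $1/\theta\le5\sqrt2\,n$, there are at most $5\sqrt2\,nL+\sqrt n+1$ main iterations, each with at most two steps.

If $\epsilon\le\frac45M$, then $L>\frac15$, so $2\sqrt n+2\le4n<15\sqrt2\,nL$. This gives (10). □

**Remark 3.8** (The range $\epsilon>\frac45M$) In [3], rounding is ignored and (10) is stated without a condition on $\epsilon$. Read literally, it fails for $\epsilon$ just below $M$: a step is needed, but (10) is less than $1$. It does hold whenever its value is at least $17$, as the following refinement of (11) shows.

We claim that $S=\sum_i\max\{v_i^2-1,0\}$ never exceeds $4\theta n$. Initially $S=0$. After a centering step, (4) gives $S^+\le e^T(u^2-e)=\delta^2\le\frac4{49}<4\theta n$. In a feasibility step, the bounds $1\le\psi''\le2$ from the proof of Lemma 3.1 give $u_i-1=\lambda_i(v_i-1)$ with $0\le\lambda_i\le\frac12$. Hence $u_i^2-1\le\frac12\max\{v_i^2-1,0\}$, and (4) yields

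$$(1-\theta)S^+\le\tfrac12S+\theta n\le3\theta n .$$

Since $\theta<\frac14$, the claim follows by induction.

Thus $x^Ts\le\mu(n+S)\le\nu M\exp(4\theta)$. Using this in place of (11), we find that for every $0<\epsilon\le M$ the number of steps is at most

$$2L/\theta+10\le10\sqrt2\,nL+10 .$$

This does not exceed (10) once (10) is at least $17$.

## 4 Conclusions and remarks

We have derived the iteration bound of [3] from the factorization (4), orthogonality and the mean value theorem. Because one centering step suffices, the leading constant for this algorithm drops from $25\sqrt2$ to $10\sqrt2$. We do not claim a better order of complexity, nor a better constant than that of the different algorithm in [9].

The proof of Theorem 3.7 uses the KF only through (6). That theorem therefore holds for every twice differentiable $\psi$ with $\psi'(1)=0$ and $0\le\psi''\le2$ on $[\frac{14}{15},\frac{16}{15}]$. It also holds for the logarithmic KF, for which (6) follows from $\|u-v\|=\delta(v)$ and $u-e=(v-e)^2/(2v)$.
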